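\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}

\def\Rbb{\mathbb{R}}
\def\Cbb{\mathbb{C}}
\def\half{\frac{1}{2}}
\def\diag{\mathrm{diag}}
\def\isym{\mathfrak{i}}

\begin{document}

\title{Stable pure cascade realizations of linear quantum stochastic
systems with auxiliary channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transfer functions of passive linear quantum stochastic systems, and
of generic active ones, are known to be realizable by pure cascades of
one-mode oscillators. We remove both hypotheses by allowing auxiliary
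field channels that are exactly decoupled from the original channels in
the overall transfer function. Every $n$-mode system is then realized by
a cascade of $2n$ oscillators, with no new pole locations. If the system
is stable and has $m$ channels, every oscillator is stable and at most
$m$ auxiliary channels are needed. One suffices if, in addition, no pole
has geometric multiplicity above two. For every $n\geq2$ we exhibit a
stable single-channel system for which a cascade of stable oscillators
requires both an auxiliary channel and $2n$ oscillators. With $4n$
oscillators and $3n$ auxiliary channels, the oscillator parameters obey
bounds that depend only on the norms of the system matrices. Finally, it
is NP-hard to decide whether $n$ oscillators suffice, even for stable
systems with simple poles, when the number of channels is part of the
input.
\end{abstract}

\section{Background and Motivation}

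Coherent feedback design \cite{JNP08} produces the transfer function of
a linear quantum stochastic system, which must then be built from
optical components. General synthesis methods use direct interactions
between oscillators \cite{NJD09} or internal feedback loops
\cite{Nur10a,GP17}. A pure cascade needs neither: the fields pass once
through a sequence of one-mode oscillators, which we call its
\emph{sections}.

Nurdin \cite{Nur10} characterized pure cascades by a block triangular
drift matrix, and proved that the transfer function of every
\emph{passive} system has a pure cascade realization; see also Petersen
\cite{Pet11}. Nurdin, Grivopoulos and Petersen \cite{NGP16} obtained the
same conclusion for \emph{generic} active systems, and gave examples
that violate their conditions; see also \cite{GNP16}. Their construction
does not cover these exceptional systems. Moreover, the change of
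coordinates is unitary in the passive case, whereas in the generic case
it comes with no bound.

In the theory of rational matrix functions, Alpay and Gohberg
\cite{AG88} related minimal $J$-unitary factorizations to nondegenerate
invariant subspaces, and showed that nontrivial such factorizations need
not exist. For functions without a symmetry constraint, Zuidwijk
\cite{Zui97} obtained factorizations into degree one factors by allowing
poles and zeros to cancel. For a stable quantum system that remedy has a
serious cost: on the original channels, every cascade with more than the
minimal number of sections contains a section that is not stable
(Lemma~\ref{lm:split}).

We instead add field channels, and require that they have no effect on
the original outputs. For a system with $n$ modes and $m$ channels we
prove the following.
\begin{enumerate}
\item With auxiliary channels, $2n$ sections always suffice, and each
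pole of a section is a pole of the system. If the system is stable, so
is every section, and $\lceil g/2\rceil\leq m$ auxiliary channels
suffice, where $g$ is the largest geometric multiplicity of a pole
(Theorem~\ref{th:main}).
\item Among cascades of stable sections, the bound $2n$ is optimal for
every $n\geq2$, however many channels are added, and auxiliary channels
cannot be dispensed with (Theorem~\ref{th:lower}).
\item With $4n$ sections and $3n$ auxiliary channels, the change of
coordinates can be taken to have norm $\sqrt3$ for every system. This
bounds the parameters of the sections independently of the dimension
(Theorem~\ref{th:bounded}). No such bound holds for the generic
realizations (Corollary~\ref{cl:unbounded}).
\item Deciding whether $n$ sections suffice is NP-hard when $n$ and $m$
are part of the input (Theorem~\ref{th:np}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:synthesis}
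formulates synthesis with auxiliary channels.
Section~\ref{sec:conditions} translates this problem into one about
invariant subspaces. The first two results are proved in
Section~\ref{sec:general}, the third in Section~\ref{sec:bounded} and
the fourth in Section~\ref{sec:np}. Section~\ref{sec:conclusions} lists
the questions that remain.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\isym=\sqrt{-1}$, $^T$ for the transpose, $^\dag$ for the
conjugate transpose, $\|\cdot\|$ for the spectral norm and $e_j$ for the
standard basis vectors. Let
\[
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
\Theta_n=\diag(J,\ldots,J)\in\Rbb^{2n\times2n}.
\]
A skew-symmetric matrix $\Omega$ is identified with the form
$u^T\Omega v$. The symbol $F^\perp$ always denotes the \emph{Euclidean}
complement of a subspace $F$. If $\Omega$ is invertible, then
\begin{equation}
\Omega\text{ is nondegenerate on }F
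\iff \Omega^{-1}\text{ is nondegenerate on }F^\perp .
\label{eq:dual}
\end{equation}
Indeed, $\Omega$ is nondegenerate on $F$ exactly when it is
nondegenerate on the $\Omega$-orthogonal complement
$\Omega^{-1}F^\perp$, and
$(\Omega^{-1}\phi)^T\Omega(\Omega^{-1}\psi)=-\phi^T\Omega^{-1}\psi$.

\subsection{Linear quantum stochastic systems in quadrature form}

We use the conventions of \cite{Nur10,NGP16}. A system
$G=(S,Kx,\half x^TRx)$ with $n$ modes and $m$ channels has canonical
operators $x=(q_1,p_1,\ldots,q_n,p_n)^T$ with
$[q_j,p_k]=2\isym\delta_{jk}$, a unitary scattering matrix $S$, a
coupling matrix $K\in\Cbb^{m\times2n}$ and a real symmetric Hamiltonian
matrix $R$. In field quadratures its dynamics are
$dX=AX\,dt+B\,dw$ and $dy=CX\,dt+D\,dw$. Rows $2j-1$ and $2j$ of $C$ are
twice the real and imaginary parts of row $j$ of $K$, the matrix $D$ is
the orthogonal symplectic matrix representing $S$, and
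\[
A=2\Theta_nR+\tfrac12\Theta_nC^T\Theta_mC,\qquad
B=\Theta_nC^T\Theta_mD .
\]
Consequently,
\begin{equation}
A^T\Theta_n+\Theta_nA+C^T\Theta_mC=0,\qquad
A\Theta_n+\Theta_nA^T+B\Theta_mB^T=0.
\label{eq:pr}
\end{equation}
The transfer function is $\Xi_G(s)=D+C(sI-A)^{-1}B$. We call $A$ the
\emph{drift} of $G$ and its eigenvalues the \emph{poles} of $G$. The
system is \emph{stable} if $A$ is Hurwitz.

Conversely, every real pair $(A,C)$ satisfying the first identity in
(\ref{eq:pr}) comes from a system, with $S=I$ and
$R=\frac14(A^T\Theta_n-\Theta_nA)$. More generally, suppose that
\begin{equation}
A^T\Omega+\Omega A+C^T\Theta_mC=0
\label{eq:triple}
\end{equation}
for a real invertible skew-symmetric $\Omega$. Choose $P$ with
$P^T\Omega P=\Theta_n$. Then $(P^{-1}AP,CP)$ satisfies the first
identity in (\ref{eq:pr}), and we speak of the system \emph{defined by}
$(A,C,\Omega)$.

Any real $2n\times2n$ matrix $A$ is the drift of a system with $n$
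channels. To see this, write
$-(A^T\Theta_n+\Theta_nA)=O^T\diag(\delta_1J,\ldots,\delta_nJ)O$ with
$O$ orthogonal and $\delta_k\geq0$, and take
\begin{equation}
C=\diag(\sqrt{\delta_1}I_2,\ldots,\sqrt{\delta_n}I_2)\,O,
\qquad\text{so that}\quad \|C\|^2\leq2\|A\|.
\label{eq:anyA}
\end{equation}

We use the two network products of \cite{GJ09}. In the series product
$G_2\triangleleft G_1$ the outputs of $G_1$ drive $G_2$, and the
transfer function is $\Xi_{G_2}\Xi_{G_1}$. In the concatenation
$G_1\boxplus G_2$ the systems have separate modes and channels, and
$A,B,C,D$ are block diagonal.

\section{Synthesis with auxiliary channels}
\label{sec:synthesis}

A symplectic matrix $V$ transforms $G$ into the system with matrices
$(VAV^{-1},VB,CV^{-1},D)$. As in \cite{Nur10}, the two systems are
called \emph{transfer function equivalent}.

\begin{definition}
\label{df:real}
Let $G$ have $m$ channels. A \emph{cascade realization} of $G$ with $N$
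sections and $r\geq0$ auxiliary channels is a series product
$G_N\triangleleft\cdots\triangleleft G_1$ of one-mode systems, each with
$m+r$ channels, whose transfer function is $\diag(\Xi_G,\Xi')$ for some
$2r\times2r$ function $\Xi'$. It is \emph{stable} if every $G_k$ is
stable.
\end{definition}

In particular, a cascade that is transfer function equivalent to
$G\boxplus G^a$, for some auxiliary system $G^a$, is a cascade
realization of $G$. Only the cascade is built; $G^a$ is a device for
computing its parameters.

\begin{remark}
The realization is exact. The transfer function from the auxiliary
inputs to the first $m$ outputs vanishes, so these inputs add no noise
there. Requiring only that the first block row be $[\,\Xi_G\ \ 0\,]$
would give the same notion. Indeed, every transfer function of a system
satisfies $\Xi(s)\Theta\Xi(-s)^T=\Theta$ \cite{GJN10}, which then forces
the lower left block to vanish.
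\end{remark}

\section{Conditions for realizability by a stable cascade}
\label{sec:conditions}

Our starting point is the following published result.

\begin{theorem}[{\cite[Lemma 3 and Theorem 4]{Nur10}}]
\label{th:nurdin}
The drift of a cascade of one-mode systems is lower $2\times2$ block
triangular, and its diagonal blocks are the drifts of the sections.
Conversely, a system $(S,Kx,\half x^TRx)$ with such a drift equals
$G_n\triangleleft\cdots\triangleleft G_1$, where
$G_k=(S_k,K_kx_k,\half x_k^TR_{kk}x_k)$. Here $x_k=(q_k,p_k)^T$, the
matrices $K_k$ and $R_{kk}$ are the corresponding blocks of $K$ and $R$,
$S_1=S$, and $S_k=I$ for $k>1$.
\end{theorem}

Thus a cascade is stable as a system exactly when all its sections are.
An \emph{invariant flag} for a real $2n\times2n$ matrix $A$ is a chain
$0=F_0\subset F_1\subset\cdots\subset F_n=\Rbb^{2n}$ of $A$-invariant
subspaces with $\dim F_k=2k$. One always exists: take a real Schur form
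with the nonreal eigenvalues placed first. We call the chain a
\emph{symplectic flag} for $(A,\Omega)$ if $\Omega$ is nondegenerate on
every $F_k$. The next lemma is a geometric restatement of
\cite[Corollary 5]{Nur10}; compare \cite{AG88,NGP16}.

\begin{lemma}
\label{lm:flag}
An $n$-mode system is transfer function equivalent to a cascade of
one-mode systems if and only if $(A,\Theta_n)$ has a symplectic flag.
\end{lemma}
\begin{proof}
Given a symplectic flag, choose a symplectic basis of the
$\Theta_n$-orthogonal complement of $F_{k-1}$ in $F_k$, and use it as
block column $n+1-k$ of $V^{-1}$. Then $V$ is symplectic and $VAV^{-1}$
is lower block triangular. Conversely, for such a $V$, the spans of the
last $2k$ columns of $V^{-1}$ form a symplectic flag. Now apply
Theorem~\ref{th:nurdin}.
\end{proof}

For a Hurwitz matrix $A$ and a matrix $C$ with $2r$ rows, put
\[
\Omega(A,C)=\int_0^\infty e^{A^Tt}C^T\Theta_rCe^{At}\,dt .
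\]
This skew-symmetric matrix is the unique solution of (\ref{eq:triple})
with $m=r$. For a stable system, (\ref{eq:pr}) therefore gives
\begin{equation}
\Theta_n=\Omega(A,C)=\int_0^\infty e^{At}B\Theta_mB^Te^{A^Tt}\,dt .
\label{eq:gram}
\end{equation}
Since $\Theta_n$ is invertible, a stable system is both observable and
controllable. This determines the form of all stable cascade
realizations.

\begin{lemma}
\label{lm:split}
Let a stable $n$-mode system $G$ have a cascade realization with $N$
sections and $r$ auxiliary channels. Then $N\geq n$, and the realization
is stable if $N=n$. Whenever the realization is stable:
\begin{enumerate}
\item[(i)] there are a real matrix $A'$ and an invertible real
skew-symmetric matrix $\Omega'$, both of size $2N-2n$, such that
$(\diag(A,A'),\diag(\Theta_n,\Omega'))$ has a symplectic flag;
\item[(ii)] if $r=0$, then $N=n$.
\end{enumerate}
\end{lemma}
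\begin{proof}
Let $(A',B',C',D')$ be a real minimal state-space realization of $\Xi'$.
Its direct sum with $(A,B,C,D)$ is a minimal realization of
$\diag(\Xi_G,\Xi')$. Hence $2N\geq2n+\dim A'$. Minimal realizations of
the same function are similar, so if $N=n$ the drift $\hat A$ of the
cascade is similar to $A$ and is Hurwitz.

Now let the cascade be stable, with output matrix $\hat C$. It is
minimal by (\ref{eq:gram}). Thus there is a real invertible $P$ with
$P^{-1}\hat AP=\diag(A,A')$ and $\hat CP=\diag(C,C')$. Applying
(\ref{eq:gram}) to the cascade and to $G$ yields
\[
P^T\Theta_NP=\diag\big(\Theta_n,\Omega(A',C')\big).
\]
The cascade has a symplectic flag, and its image under $P^{-1}$ proves
(i). If $r=0$, then $A'$ is absent, which proves (ii).
\end{proof}

\section{General linear quantum stochastic systems}
\label{sec:general}

The auxiliary system will have the same drift as $G$ but a different
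symplectic form. Because the drifts coincide, the concatenation has
invariant subspaces that mix the two systems. The following lemma
produces suitable forms from few channels.

\begin{lemma}
\label{lm:generic}
Let $A\in\Rbb^{2n\times2n}$ be Hurwitz, with all geometric
multiplicities at most $2r$, and let $(F_k)$ be an invariant flag for
$A$. For all $C\in\Rbb^{2r\times2n}$ outside the zero set of a nonzero
polynomial, $(F_k)$ is a symplectic flag for $(A,\Omega(A,C))$.
\end{lemma}
\begin{proof}
The restriction of $\Omega(A,C)$ to $F_k$ is
$\Omega(A|_{F_k},C|_{F_k})$. The map $A|_{F_k}$ satisfies the same
hypotheses as $A$, and $C|_{F_k}$ is arbitrary. It is therefore enough
to show that $\det\Omega(A,C)$ is a nonzero polynomial in $C$. For this
it suffices to find a \emph{complex} $C$ at which it does not vanish. We
extend the definition of $\Omega(A,C)$ to complex matrices, keeping the
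transposes.

List the eigenvalues $\lambda_1,\ldots,\lambda_{2n}$ of $A$ so that
equal ones are adjacent, and set
\[
f_i(s)=\prod_{j\equiv i\ (\mathrm{mod}\ 2r)}(s-\lambda_j),
\qquad i=1,\ldots,2r .
\]
Then $\deg f_{2i-1}=\deg f_{2i}$. Let $Y_i$ be the space of complex
solutions of $f_i(d/dt)y=0$. On $Y_1\oplus\cdots\oplus Y_{2r}$, let
$A_0$ be differentiation and let $C_0$ be evaluation at $t=0$. The form
$\Omega(A_0,C_0)$ is
\[
(y,\tilde y)\longmapsto\sum_{i=1}^r\int_0^\infty
\big(y_{2i-1}\tilde y_{2i}-y_{2i}\tilde y_{2i-1}\big)\,dt .
\]
Suppose $y\in Y_{2i-1}$ satisfies $\int_0^\infty y\tilde y\,dt=0$ for
all $\tilde y\in Y_{2i}$. The Laplace transform of $y$ is
$h/f_{2i-1}$ with $\deg h<\deg f_{2i-1}$. Testing against the functions
$t^ke^{\lambda t}\in Y_{2i}$ shows that $h$ vanishes at $-\lambda$ for
every root $\lambda$ of $f_{2i}$, to at least the multiplicity of that
root. Hence $h=0$. As $\dim Y_{2i-1}=\dim Y_{2i}$, the form
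$\Omega(A_0,C_0)$ is nondegenerate.

To pass from $A_0$ to $A$ we use the Gerstenhaber--Hesselink theorem
\cite[Theorem 6.2.5]{CM93}. It states that a complex nilpotent matrix
with Jordan block sizes $\beta_1\geq\beta_2\geq\cdots$ lies in the
closure of the similarity class of a nilpotent matrix of the same size
with block sizes $\alpha_1\geq\alpha_2\geq\cdots$ if and only if
$\beta_1+\cdots+\beta_k\leq\alpha_1+\cdots+\alpha_k$ for all $k$. At
each eigenvalue, $A$ has at most $2r$ Jordan blocks. The block sizes of
$A_0$ divide the same algebraic multiplicity into $2r$ parts, possibly
zero, that differ by at most one. The inequalities therefore hold, and
$A_0$ is a limit of matrices $P^{-1}AP$. By continuity,
\[
\Omega(P^{-1}AP,C_0)=P^T\,\Omega(A,C_0P^{-1})\,P
\]
is invertible for one of them.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{th:main}
Let $G$ be any linear quantum stochastic system with $n$ modes, $m$
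channels and drift $A$. There is an $n$-mode system $G^a$, with at most
$n$ channels and with drift similar to $A$, such that $G\boxplus G^a$ is
transfer function equivalent to a cascade of $2n$ one-mode systems.
Every pole of every section is a pole of $G$.

If $G$ is stable, this cascade realization is stable, and $G^a$ can be
chosen with $\lceil g/2\rceil\leq m$ channels, where $g$ is the largest
geometric multiplicity of an eigenvalue of $A$.
\end{theorem}
\begin{proof}
Fix an invariant flag $(F_k)$ for $A$. We first choose a triple
$(A,C_0,\Omega_0)$ satisfying (\ref{eq:triple}) such that $(F_k)$ is a
symplectic flag for $(A,\Omega_0)$. For stable $G$, use
Lemma~\ref{lm:generic} with $r=\lceil g/2\rceil$. By observability $C$
is injective on each eigenspace, so $g\leq2m$ and $r\leq m$. For general
$G$, take a basis whose first $2k$ vectors span $F_k$ for each $k$, let
$\Omega_0$ have matrix $\Theta_n$ in this basis, and obtain $C_0$ by
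applying (\ref{eq:anyA}) in this basis.

For $t>0$ let $G^a$ be the system defined by
$(A,\sqrt t\,C_0,t\Omega_0)$. By Lemma~\ref{lm:flag}, it suffices to
find $t$ such that
\[
\big(\diag(A,A),\ \Omega_t\big),\qquad
\Omega_t=\diag(\Theta_n,t\Omega_0),
\]
has a symplectic flag. For $0\leq k\leq n$ define
\begin{equation}
U_k=\{(u,u):u\in F_k\},\qquad
U_{n+k}=\{(u,v):u-v\in F_k\}.
\label{eq:flag}
\end{equation}
The two definitions of $U_n$ agree, and $U_0\subset\cdots\subset U_{2n}$
is an invariant flag for $\diag(A,A)$.

The restriction of $\Omega_t$ to $U_k$ is the form
\begin{equation}
(\Theta_n+t\Omega_0)|_{F_k}.
\label{eq:first}
\end{equation}
Its determinant is a polynomial in $t$ with leading coefficient
$\det(\Omega_0|_{F_k})\neq0$. Next,
$U_{n+k}^\perp=\{(\phi,-\phi):\phi\in F_k^\perp\}$. By (\ref{eq:dual}),
$\Omega_t$ is nondegenerate on $U_{n+k}$ exactly when the form
\begin{equation}
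(\Theta_n^{-1}+t^{-1}\Omega_0^{-1})|_{F_k^\perp}
\label{eq:second}
\end{equation}
is nondegenerate. Its determinant is a polynomial in $t^{-1}$ with
leading coefficient $\det(\Omega_0^{-1}|_{F_k^\perp})$, which is nonzero
by a second application of (\ref{eq:dual}). Thus (\ref{eq:flag}) is a
symplectic flag for all but finitely many $t>0$.

The drift of the resulting cascade is similar to $\diag(A,A)$. The
statements about poles and stability follow from
Theorem~\ref{th:nurdin}.
\end{proof}

For stable systems with $g\leq2$, which include all stable
single-channel systems, the theorem uses $2n$ sections and one auxiliary
channel. We show next that neither number can be lowered in general.

Let $Q$ be the shift on $\Rbb^{2n}$, with $Qe_1=0$ and $Qe_j=e_{j-1}$
for $j>1$. Put
\begin{equation}
A=(Q-I)(Q+I)^{-1},\quad
C=\sqrt2\begin{bmatrix}e_1^T\\e_{n+1}^T\end{bmatrix}(Q+I)^{-1},\quad
\Omega=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
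\label{eq:hard}
\end{equation}
Since $\Omega$ is a Toeplitz matrix,
\[
(Q+I)^T(A^T\Omega+\Omega A)(Q+I)=2(Q^T\Omega Q-\Omega)
=-2(e_1e_{n+1}^T-e_{n+1}e_1^T).
\]
Hence (\ref{eq:triple}) holds with $m=1$, and (\ref{eq:hard}) defines a
single-channel system $G^{(n)}$. It is stable, because all its poles
equal $-1$.

\begin{theorem}
\label{th:lower}
Let $n\geq2$. Every stable cascade realization of $G^{(n)}$ has at least
$2n$ sections and at least one auxiliary channel.
\end{theorem}
\begin{proof}
Consider a stable realization with $N$ sections. We write
Lemma~\ref{lm:split}(i) in the coordinates (\ref{eq:hard}). It gives a
symplectic flag $U_0\subset\cdots\subset U_N$ in a space $X\oplus W$,
where $X=\Rbb^{2n}$ carries $(A,\Omega)$, and $X$ and $W$ are invariant
and symplectically orthogonal. Let $\pi$ be the projection onto $X$
along $W$.

Each of $A$ and $Q$ is a polynomial in the other. The $A$-invariant
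subspaces of $X$ are therefore $E_j=\mathrm{span}(e_1,\ldots,e_j)$,
$0\leq j\leq2n$. For a member $U$ of the flag we may write
\[
U\cap X=E_a,\qquad \pi U=E_b,\qquad a\leq b .
\]
A vector of $E_a$ that is $\Omega$-orthogonal to $E_b$ lies in $U$ and
is symplectically orthogonal to $U$, so it is zero. If $a\geq1$, apply
this to $e_i$ with $i=\min(a,n)$. The only basis vector that pairs
nontrivially with $e_i$ is $e_{n+i}$, so $b\geq n+\min(a,n)$. Since
$n\geq2$, every member of the flag satisfies
\begin{equation}
a=0,\qquad\text{or}\qquad b=2n,\qquad\text{or}\qquad b\geq a+2 .
\label{eq:gap}
\end{equation}

Let $U\subset U'$ be consecutive members, with indices $(a,b)$ and
$(a',b')$. Then $a'\leq a+2$ and $b'\leq b+2$. We claim that
$a'\leq b$. Otherwise $b<2n$ and $b\leq a+1$, so $a=0$ by
(\ref{eq:gap}). It follows that $1\leq a'\leq2$ and
$b'\leq b+2\leq a'+1\leq3<2n$, which contradicts (\ref{eq:gap}) for
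$U'$.

The subspace $U+E_{a'}$ of $U'$ has dimension $\dim U+a'-a$. By the
claim, its image under $\pi$ is $E_b$. Its codimension in $U'$ is thus
at least $b'-b$, and so
\[
(a'-a)+(b'-b)\leq2 .
\]
Along the flag, both indices increase from $0$ to $2n$. Summing over the
$N$ steps gives $4n\leq2N$. In particular $N>n$, so there is an
auxiliary channel by Lemma~\ref{lm:split}(ii).
\end{proof}

\begin{example}
\rm
The system $G^{(2)}$ has transfer function
\[
\begin{bmatrix}z^2&(1-z^2)^2\\0&z^2\end{bmatrix},\qquad
z=\frac{s-1}{s+1}.
\]
As in \cite[Example 11]{NGP16}, its drift is a single Jordan block whose
invariant plane is isotropic. In the coordinates (\ref{eq:hard}), take
\[
F_1=E_2,\qquad \Omega_0=Q-Q^T,\qquad
C_0=\sqrt2\,[\,e_1\ \ e_2\,]^T(Q+I)^{-1}.
\]
With $\Omega$ in place of $\Theta_2$, the forms (\ref{eq:first}) for
$k=1,2$ have determinants $t^2$ and $(t^2-1)^2$, and (\ref{eq:second})
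for $k=1$ has determinant $t^{-2}$. We may therefore take $t=2$. The
construction in Lemma~\ref{lm:flag} gives the two-channel cascade
$G_4\triangleleft G_3\triangleleft G_2\triangleleft G_1$, where
$G_k=(I_2,K_kx_k,h_kp_k^2)$,
$(h_1,h_2,h_3,h_4)=(\frac14,-\frac34,\frac13,\frac14)$, and
\begin{align*}
K_1&=\begin{bmatrix}-\sqrt2&-\frac{\sqrt2}{2}\\[2pt]
-2+\isym&\frac{1-\isym}{2}\end{bmatrix},&
K_2&=\begin{bmatrix}\frac{\sqrt2(1-\isym)}{3}&\frac{\sqrt2(4+\isym)}{2}\\[2pt]
\frac{-1+2\isym}{3}&\frac{5-3\isym}{2}\end{bmatrix},\\[4pt]
K_3&=\begin{bmatrix}\frac{\sqrt2(5+2\isym)}{4}&-\frac{\sqrt2(1+2\isym)}{6}\\[2pt]
\frac{5-3\isym}{2}&\frac{-1+2\isym}{3}\end{bmatrix},&
K_4&=\begin{bmatrix}\frac{\sqrt2}{2}&-\frac{\sqrt2}{4}\\[2pt]
1&\frac{-1+\isym}{2}\end{bmatrix}.
\end{align*}
Every section has a double pole at $-1$, and the first channel realizes
$G^{(2)}$. By Theorem~\ref{th:lower}, no stable cascade does so with
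fewer sections or fewer channels.
\end{example}

\section{Cascades with uniformly bounded parameters}
\label{sec:bounded}

Although the systems $G^{(n)}$ are exceptional, they affect the generic
systems near them.

\begin{corollary}
\label{cl:unbounded}
For each $n\geq2$ there is a sequence of stable single-channel $n$-mode
systems, with convergent system matrices, that has the following
property. Each member has a cascade realization with $n$ sections and no
auxiliary channel, but for any choice of these realizations the largest
norm of a Hamiltonian or coupling matrix of a section tends to infinity.
\end{corollary}
\begin{proof}
Let $(A,C)$ be the matrices of $G^{(n)}$ in standard coordinates. By
Lemma~\ref{lm:generic}, choose $C_j\to C$ such that $(A,\Omega_j)$ has a
symplectic flag, where $\Omega_j=\Omega(A,C_j)$. Since
$\Omega_j\to\Theta_n$, symplectic Gram--Schmidt orthogonalization gives,
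for large $j$, matrices $P_j\to I$ with $P_j^T\Omega_jP_j=\Theta_n$. The
systems $(P_j^{-1}AP_j,C_jP_j)$ converge to $G^{(n)}$ and have
$n$-section realizations by Lemma~\ref{lm:flag}.

Suppose the parameters of some choice of realizations were bounded along
a subsequence. The scattering matrices are unitary, so a further
subsequence would converge to an $n$-section realization of $G^{(n)}$.
This realization would be stable by Lemma~\ref{lm:split}, contrary to
Theorem~\ref{th:lower}.
\end{proof}

A larger auxiliary system removes this divergence. The proof combines
the Schur decomposition used for passive systems in \cite{Nur10} with
the standard description of maximal positive subspaces of an indefinite
inner product space as graphs \cite{GLR05}. We write
$a_k=(q_k+\isym p_k)/2$.

\begin{theorem}
\label{th:bounded}
Let $G$ be any $n$-mode system, with drift $A$ and output matrix $C$.
There are a system $G^a$ with $3n$ modes and $3n$ channels, and a
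symplectic matrix $V$ with
\[
\|V\|=\|V^{-1}\|=\sqrt3,
\]
such that $V$ transforms $G\boxplus G^a$ into a cascade of $4n$ one-mode
systems. The poles $\lambda_k,\bar\lambda_k$ of section $k$ are poles of
$G$. Its Hamiltonian is $\Delta_ka_k^*a_k$ up to a constant, and
$\Delta_k$ and its output matrix $C_k$ satisfy
\[
|\Delta_k|=|\Im\lambda_k|\leq\|A\|,\qquad
\|C_k\|^2\leq3\max\{\|C\|^2,\,8\|A\|\}.
\]
If $G$ is stable, so is every section.
\end{theorem}
\begin{proof}
The matrix $\Gamma=\isym\Theta_n$ is Hermitian and $\Gamma^2=I$. Let
$\Pi_\pm=\half(I\pm\Gamma)$ and $T=\half\Pi_++2\Pi_-$. On
$\Cbb^{2n}\oplus\Cbb^{2n}$ define
\[
\tilde A=\diag(A,TAT^{-1}),\qquad
\tilde\Gamma=\diag(\Gamma,-\Gamma),\qquad
\omega(\zeta,\zeta')=\Im(\zeta^\dag\tilde\Gamma\zeta').
\]
In the real coordinates $(\Re z,\Im z,\Re w,\Im w)$ of $\zeta=(z,w)$,
the form $\omega$ has matrix
$\diag(\Theta_n,\Theta_n,-\Theta_n,-\Theta_n)$. Reverse the signs of the
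momentum coordinates in the last two groups. This identifies the space
isometrically with $\Rbb^{8n}$ and turns $\omega$ into $\Theta_{4n}$.
Because $A$ is real, $\tilde A$ becomes $\diag(A,A^a)$, where $A^a$ is a
real $6n\times6n$ matrix and
$\|A^a\|\leq\|T\|\,\|T^{-1}\|\,\|A\|=4\|A\|$. By (\ref{eq:anyA}), $A^a$
is the drift of a system $G^a$ with $3n$ channels whose output matrix
satisfies $\|C^a\|^2\leq8\|A\|$.

Let $\Sigma(z,w)=(w,z)$ and
\[
Z=\tfrac{2}{\sqrt3}\big(I+\tfrac12\Sigma\big).
\]
The map $Z$ is Hermitian, with eigenvalues $\sqrt3$ and $1/\sqrt3$. From
$\Sigma\tilde\Gamma=-\tilde\Gamma\Sigma$ we get
$Z^\dag\tilde\Gamma Z=\tilde\Gamma$, so $Z$ preserves $\omega$. Let
$\mathcal E_\pm$ be the eigenspaces of $\tilde\Gamma$ for $\pm1$. The
elements of $\mathcal E_+$ are the pairs $(z,w)$ with $z=\Pi_+z$ and
$w=\Pi_-w$. For such a pair, $T(z+\half w)=\half z+w$. Hence
\[
Z\mathcal E_+=\{(u,Tu):u\in\Cbb^{2n}\}.
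\]
This graph is $\tilde A$-invariant, so $\mathcal E_+$ is invariant under
$Z^{-1}\tilde AZ$.

Apply the complex Schur decomposition to the restriction of
$Z^{-1}\tilde AZ$ to $\mathcal E_+$ and to its compression to
$\mathcal E_-$. We obtain an orthonormal basis $\xi_1,\ldots,\xi_{4n}$,
with $\tilde\Gamma\xi_j=\epsilon_j\xi_j$ and $\epsilon_j=\pm1$, in which
$Z^{-1}\tilde AZ$ is upper triangular. Its diagonal entries are
eigenvalues of $A$. The pairs $(\xi_j,\epsilon_j\isym\xi_j)$ form a real
basis that is both orthonormal and symplectic. Let $O$ be the real
matrix whose block columns are these pairs, in decreasing order of $j$,
and set $V^{-1}=ZO$. Then $V$ is symplectic, has the stated norms, and
makes the drift of $G\boxplus G^a$ lower $2\times2$ block triangular.
Theorem~\ref{th:nurdin} gives the cascade.

The $k$th diagonal block represents multiplication by an eigenvalue
$\lambda_k$ of $A$ on a complex line. It therefore equals
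$(\Re\lambda_k)I_2+\Delta_kJ$ with $\Delta_k=\pm\Im\lambda_k$. The
Hamiltonian matrix of the section is $\half\Delta_kI_2$, and its
Hamiltonian is
$\frac14\Delta_k(q_k^2+p_k^2)=\Delta_k(a_k^*a_k+\half)$. Finally, $C_k$
is a block column of $\diag(C,C^a)V^{-1}$, which gives the bound on its
norm.
\end{proof}

The Hamiltonians of these sections are plain detunings. All active
behaviour is carried by their couplings to the fields.

\section{The complexity of realization without additional modes}
\label{sec:np}

It is natural to ask for an efficient test of whether additional modes
are needed. We show that no polynomial-time test exists unless
$\mathrm P=\mathrm{NP}$. Call a square matrix \emph{orderable} if some
simultaneous permutation of its rows and columns makes all leading
principal minors nonzero. Hardness is known for other pivot-ordering
problems, such as ordering rows to bound entry growth \cite{SU26}. We
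need the following version.

\begin{lemma}
\label{lm:np}
It is NP-hard to decide whether an invertible matrix with entries in
$\{0,1,-1\}$ is orderable.
\end{lemma}
\begin{proof}
We reduce from satisfiability. Take a nonempty formula in conjunctive
normal form with variables $v_1,\ldots,v_p$, where $p\geq1$. Introduce a
new variable $w$ and append two copies of the clause $(w)$. Let the
resulting clauses be $c_1,\ldots,c_q$, the last two being the new ones.
Index a matrix $M$ by the literals $v_i,\bar v_i,w$, the clauses $c_j$,
and further symbols $d_1,\ldots,d_p$, called \emph{keys}. Its nonzero
entries are
\[
\begin{array}{ll}
M[\ell,\ell']=1&\text{for literals $\ell,\ell'$ of one variable, equal or not},\\
M[\ell,c_j]=1&\text{if the literal $\ell$ occurs in $c_j$},\\
M[c_1,\ell]=1&\text{for every literal $\ell$},\\
M[c_j,c_{j-1}]=1&\text{for $j\geq2$},\\
M[d_i,v_i]=M[\bar v_i,d_i]=1&\text{for all $i$},\\
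M[d_i,c_q]=M[c_q,d_i]=-1&\text{for all $i$},\\
M[d_i,d_k]=-1&\text{for $i\neq k$}.
\end{array}
\]
We write $M[\mathcal I]$ for the principal submatrix on a set
$\mathcal I$.

\emph{An ordering gives a satisfying assignment.} Suppose all leading
principal minors are nonzero in some ordering. Let $d_i$ be the first
key and let $\mathcal I$ be the set of indices before it. Columns $v_k$
and $\bar v_k$ agree outside the key rows, so $\mathcal I$ contains no
pair of complementary literals. If $c_q\notin\mathcal I$, then row $d_i$
or column $d_i$ of $M[\mathcal I\cup\{d_i\}]$ is zero, because $v_i$ or
$\bar v_i$ is missing. Hence $c_q\in\mathcal I$.

For $j\geq2$, the only nonzero entry of row $c_j$ outside the key
columns is in column $c_{j-1}$. Thus $c_1,\ldots,c_q$ all lie in
$\mathcal I$ and appear in this order. In the leading submatrix ending
at $c_j$, column $c_j$ must be nonzero, so some literal of $c_j$ lies in
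$\mathcal I$. The literals in $\mathcal I$ are therefore consistent and
satisfy every clause.

\emph{The matrix is invertible.} Take any assignment with $w$ true,
satisfying or not. Let $\mathcal T$ be its set of true literals, and let
$n_j$ be the number of them occurring in $c_j$. Then $M[\mathcal T]=I$.
Its Schur complement in $M[\mathcal T\cup\{c_1,\ldots,c_j\}]$ has first
row $-(n_1,\ldots,n_j)$ and remaining rows $e_1^T,\ldots,e_{j-1}^T$.
Hence
\begin{equation}
\det M[\mathcal T\cup\{c_1,\ldots,c_j\}]=\pm n_j .
\label{eq:clause}
\end{equation}
As $n_q=1$, the matrix $M[\mathcal S]$ is invertible for
$\mathcal S=\mathcal T\cup\{c_1,\ldots,c_q\}$.

Let $\chi_i=1$ if $v_i$ is false and $\chi_i=0$ otherwise. Put
$\epsilon_i=1-2\chi_i$ and $E=\diag(\epsilon_1,\ldots,\epsilon_p)$. We
claim that the Schur complement of $M[\mathcal S]$ in $M$, indexed by
the false literals and then the keys, is
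\begin{equation}
\begin{bmatrix}0&E\\-E&L\end{bmatrix},\qquad L=I+\mathbf 1\chi^T,
\label{eq:schur}
\end{equation}
where $\mathbf 1$ is the all-ones vector. Subtract the row of the true
literal of $v_i$ from that of the false literal, and clear the columns
$c_1,\ldots,c_{q-2}$ using the rows $c_2,\ldots,c_{q-1}$. What remains
is $\epsilon_ie_{d_i}^T$. The corresponding difference of columns is
$-\epsilon_ie_{d_i}$. This gives all blocks except $L$.

The part of column $d_k$ in the rows $\mathcal S$ is
\[
\chi_ke_{\bar v_k}-e_{c_q}
=M[\mathcal S]\Big(\chi_k(e_{\bar v_k}-e_w+e_{c_q})
-e_{c_{q-1}}+e_{c_q}\Big).
\]
The part of row $d_i$ in the columns $\mathcal S$ is
$(1-\chi_i)e_{v_i}^T-e_{c_q}^T$. Its product with the vector in large
parentheses is $-\chi_k-1$. Thus
$L_{ik}=M[d_i,d_k]+1+\chi_k=\delta_{ik}+\chi_k$, proving
(\ref{eq:schur}). Since $E$ is invertible, so is $M$.

\emph{A satisfying assignment gives an ordering.} List $\mathcal T$,
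then $c_1,\ldots,c_q$, then the keys, and last the false literals. The
leading minors up to $c_q$ are nonzero by (\ref{eq:clause}). The
principal minor of $L$ on a set $\mathcal J$ is
$1+\sum_{k\in\mathcal J}\chi_k>0$, which covers the keys. The Schur
complement of $L$ in (\ref{eq:schur}) is $EL^{-1}E$. Its principal minor
on $\mathcal J$ is
\[
1-\frac{\sum_{k\in\mathcal J}\chi_k}{1+\sum_{k=1}^p\chi_k}>0,
\]
which covers the false literals.
\end{proof}

\begin{theorem}
\label{th:np}
Given a stable $n$-mode system with simple poles, with $S=I$ and with
$R$, $\Re K$ and $\Im K$ rational, it is NP-hard to decide whether it
has a cascade realization with $n$ sections. The numbers of modes and
channels are part of the input. The conclusion holds whether or not
auxiliary channels are allowed.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lm:flag} and~\ref{lm:split}, in either case such a
realization exists if and only if the system has a symplectic flag. Let
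$M$ be an $n\times n$ instance of Lemma~\ref{lm:np}, and set
\[
\Omega=\begin{bmatrix}0&M\\-M^T&0\end{bmatrix},\qquad
A_0=\begin{bmatrix}-I&\Lambda\\-\Lambda&-I\end{bmatrix},\qquad
\Lambda=\diag(1,2,\ldots,n).
\]
The eigenvalues $-1\pm\isym k$ of $A_0$ are simple and nonreal. Its real
invariant subspaces are therefore the sums of the planes
$\mathrm{span}(e_k,e_{n+k})$. The form $\Omega$ is nondegenerate on the
sum over $k\in\mathcal I$ exactly when $\det M[\mathcal I]\neq0$. So
$(A_0,\Omega)$ has a symplectic flag if and only if $M$ is orderable.

It remains to produce rational system parameters. A column permutation
$P$ of $\diag(I,M^{-1})$ satisfies $P^T\Omega P=\Theta_n$. Put
$A=P^{-1}A_0P$ and $Y=-\Theta_nA$. For $k=1,\ldots,2n$, let rows $2k-1$
and $2k$ of $C$ be $e_k^T$ and $e_k^TY$. Then
\[
C^T\Theta_{2n}C=Y-Y^T=-(A^T\Theta_n+\Theta_nA).
\]
Hence $(A,C)$ defines a stable system with $2n$ channels and simple
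poles, whose parameters are rational and computable from $M$ in
polynomial time.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Once auxiliary channels are admitted, pure cascade synthesis requires
neither passivity nor genericity. Every stable $n$-mode system is
realized exactly by $2n$ stable one-mode sections, and for $n\geq2$ no
smaller number of stable sections works for all such systems. With $4n$
sections and $3n$ auxiliary channels, the unitary change of coordinates
of the passive theory has a counterpart of norm $\sqrt3$ for every
system. Recognizing the systems that need no additional modes is
NP-hard.

Two questions are left open. We do not know whether the bound of
$\lceil g/2\rceil$ auxiliary channels in Theorem~\ref{th:main} can be
lowered when $g>2$. We also do not know whether dimension-free bounds
such as those of Theorem~\ref{th:bounded} can be achieved with only $2n$
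sections.

\end{document}
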